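\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\DeclareMathOperator\conv{conv}
\DeclareMathOperator\proj{proj}
\DeclareMathOperator\verts{vert}
\DeclareMathOperator\vol{vol}
\DeclareMathOperator\poly{poly}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{Sharp Bounds on the Complexity of the\\ Mixed-Integer Hull of a Polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to a factor $2^{O(n)}$, how many vertices the mixed-integer hull $\conv(P\cap(\Z^n\times\R^d))$ of a polytope $P$ can have. If $P$ is the convex hull of $N>n$ points of encoding size at most $\nu$, the answer is $(N/n)^k\nu^{n-1}$, where $k=\min\{n+1,\lfloor(n+d)/2\rfloor\}$. The lower bound holds once $\nu$ exceeds a constant multiple of $n+d+\log N$. The upper bound extends to real data, depends only on the range of the integer variables, and is achieved by a deterministic algorithm for concave minimization. We also give a bound for inequality descriptions that is sharp in terms of this range.
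\end{abstract}

\noindent\textbf{\textit{Keywords---}} Mixed-integer hull, number of vertices, concave minimization

\section{Introduction}

Let $P\subseteq\R^n\times\R^d$ be a polytope, with $n\ge1$. We ask how many vertices $P_{MI}=\conv(P\cap(\Z^n\times\R^d))$ can have, and how quickly they can be found. If $P$ is the convex hull of $N$ rational points of encoding size at most $\nu$, Hildebrand, Oertel and Weismantel~\cite[Theorem~8]{HOW} proved that
\begin{equation}\label{eq:how}
|\verts(P_{MI})|\le\tfrac43\,48^n n^{3n-2}(4n^2\nu)^{n-1}N^{n+1},
\end{equation}
and they enumerated the vertices in polynomial time for fixed $n$.

The case $d=0$, with $P$ given by $m$ inequalities of size at most $\varphi$, has a longer history. After work of Shevchenko~\cite{She} and Hayes and Larman~\cite{HL}, Cook, Hartmann, Kannan and McDiarmid~\cite{CHKM} obtained the bound $2m^n(6n^2\varphi)^{n-1}$. The exponent of $\varphi$ is optimal~\cite{BHL}. For fixed $n$, Chirkov found the right power $m^{\lfloor n/2\rfloor}$ and gave bounds in terms of the diameter of $P$; see the survey~\cite{Zol}. The best explicit bound of this order known to us is that of Veselov and Chirkov~\cite{VC} (see~\cite{GMS}),
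\begin{equation}\label{eq:vc}
(n+1)^{n+1}\,n!\;\xi(n,m)\log^{n-1}\!\big(2\sqrt{n+1}\,\Delta\big).
\end{equation}
Here $\xi(n,m)$ is the maximum number of vertices of an $n$-polytope with at most $m$ facets, and $\Delta$ bounds the $n\times n$ minors of the integer system, right-hand side included. Chirkov~\cite{Chi}, who also considered mixed-integer points, proved the lower bound $\xi(n,m)(\ln\alpha)^{n-1}/(4^{n+2}n^n(n-1)!)$ for coefficients bounded by $\alpha$. So these results leave a gap of $n^{\Theta(n)}$ even for $d=0$.

We say that $P$ has \emph{range} $R\ge1$ if its first $n$ coordinates lie in $[-R,R]$. Throughout, $N\ge n+1$ and
\[
L=\log(2nR),\qquad k=\min\Big\{n+1,\Big\lfloor\frac{n+d}2\Big\rfloor\Big\},\qquad \beta=\Big(\frac Nn\Big)^kL^{n-1}.
\]

In Section~\ref{sec:patterns} we count the combinations of orders of magnitude that real affine functions take on the integer points of a box. This count replaces the estimates of denominators used in~\cite{CHKM,HOW}.

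In Section~\ref{sec:ineq} we show that a polytope of range $R$ given by $m$ inequalities satisfies
\[
|\verts(P_{MI})|\le2^{O(n)}\tbinom{n+d}n\,\xi(n+d,m)\,L^{n-1},
\]
and that this is sharp up to the factor $2^{O(n)}$ for large $R$. For $d=0$ one may take $R=\Delta$. Thus, for polytopes, the factor $(n+1)^{n+1}n!$ in~\eqref{eq:vc} can be replaced by $2^{O(n)}$.

Sections~\ref{sec:vert} and~\ref{sec:lower} contain the main result, Theorems~\ref{thm:main} and~\ref{thm:lower}. The convex hull of $N$ real points, if it has range $R$, satisfies
\[
|\verts(P_{MI})|\le2^{O(n)}\beta,
\]
and $2^{-O(n)}\beta$ vertices occur for all $n,d,N$ as soon as $R$ exceeds a fixed power of $N$. Since $L=O(\nu)$, this improves~\eqref{eq:how} by a factor $2^{-O(n)}n^{6n}(N/n)^{n+1-k}$. Corollary~\ref{cor:nu} shows that at most a factor $2^{O(n)}$ remains to be gained. The upper bound is algorithmic, which leads to a sharp form of~\cite[Theorem~1]{HOW}.

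\begin{theorem}[Concave minimization]\label{thm:concave}
Let $V\subseteq\Q^{n+d}$ consist of at most $N$ points of encoding size at most $\nu$, and let $P=\conv(V)$ have range $R$. A concave function $f\colon\R^{n+d}\to\R$ can be minimized over $P\cap(\Z^n\times\R^d)$ deterministically with $2^{O(n)}\beta$ evaluations of $f$ and $2^{O(n)}\beta\poly(N,\nu)$ further operations.

Conversely, there is an absolute constant $C$ such that for $R\ge N^C$, every deterministic algorithm that accesses $f$ only by evaluation needs at least $2^{-O(n)}\beta-1$ evaluations in the worst case.
\end{theorem}

\paragraph{Notation:}
All constants in $O(\cdot)$ and $\poly(\cdot)$ are absolute, and $\log=\log_2$. We write $\proj_x$ for the projection to the first $n$ coordinates and $Q_I=\conv(Q\cap\Z^n)$. Every coordinate of a point contributes at least one bit to its encoding size. By the upper bound theorem~\cite{McM},
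\[
\xi(D,m)=\binom{m-\lceil D/2\rceil}{\lfloor D/2\rfloor}+\binom{m-\lfloor D/2\rfloor-1}{\lceil D/2\rceil-1},
\]
and this value is attained by a simple polytope.

\section{Reduction to counting patterns}\label{sec:patterns}

We start from the observation that underlies~\cite{She,HL,CHKM}.

\begin{lemma}[Reflection]\label{lem:reflect}
Let $Q=\{x:\ell_i(x)\ge0\text{ for all }i\}$ be a polytope, with the $\ell_i$ affine. If $v\in\verts(Q_I)$ and $x\in Q\cap\Z^n$ satisfy $\ell_i(x)\le2\ell_i(v)$ for all $i$, then $x=v$.
\end{lemma}
\begin{proof}
The point $v$ is the midpoint of $x$ and $2v-x$, and both lie in $Q\cap\Z^n$.
\end{proof}

If $\ell_1,\dots,\ell_q$ are positive at $x$, their \emph{pattern} at $x$ is the vector $(\lfloor\log\ell_i(x)\rfloor)_{i=1}^q$. A single function has $O(nL)$ patterns on the integer points of $[-R,R]^n$. For $R=1$ this is essentially Goemans' lemma on geometrically decreasing subset sums (see~\cite{Rad}). We show that $q$ functions have far fewer than $(nL)^q$ patterns when $q$ is close to $n$.

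\begin{lemma}[Number of patterns]\label{lem:patterns}
Any $q\le n+1$ real affine functions $\ell_1,\dots,\ell_q$ have at most $2^{O(n)}L^q$ patterns on $\Z^n\cap[-R,R]^n$.
\end{lemma}
\begin{proof}
Append a coordinate $1$ to every point, and regard the $\ell_i$ as linear forms on $\R^{n+1}$. The patterns of $\ell_1,\dots,\ell_i$, for $0\le i\le q$, form a finite tree under extension. Let $h=\lceil\log(48(n+1))\rceil$. For a node $a=(a_1,\dots,a_i)$ define
\[
\|z\|_a=2^{-h}\Big(\frac{\|z\|_1}R+\sum_{j\le i}2^{-a_j}|\ell_j(z)|\Big),\qquad
\Phi(a)=\sum_{z\in\Z^{n+1}}e^{-\|z\|_a}.
\]
Then $\Phi\ge1$ at every node, and $\Phi\le(1+2^{h+1}R)^{n+1}=2^{O(nL)}$ at the root.

Fix a node $a$ with $i<q$. Write $\ell=\ell_{i+1}$ and
\[
G(t)=\sum_{z\in\Z^{n+1}}\exp\big(-\|z\|_a-2^{-t}|\ell(z)|\big).
\]
This function is nondecreasing and at most $\Phi(a)$, and $\Phi(a,t)=G(t+h)$. We claim that
\begin{equation}\label{eq:double}
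G(t+5)\ge2G(t)\quad\text{whenever $(a,t)$ is a node.}
\end{equation}
Let $x$ have pattern $(a,t)$. Then $\|x\|_a\le2^{-h}\cdot3(n+1)\le1/16$ and $2^t\le\ell(x)<2^{t+1}$. Every coset of $\Z x$ in $\Z^{n+1}$ contains a point $z$ with $|\ell(z)|\le\ell(x)/2$. For $j\in\Z$ we then have
\[
(|j|-\tfrac12)2^t\le|\ell(z+jx)|\le(2|j|+1)2^t,\qquad
\big|\,\|z+jx\|_a-\|z\|_a\big|\le|j|/16.
\]
In units of $e^{-\|z\|_a}$, the coset therefore contributes at most $1+2\sum_{j\ge1}e^{1/2-15j/16}<4$ to $G(t)$, and at least $\sum_{j\in\Z}e^{-1/32-|j|/8}>8$ to $G(t+5)$. This proves~\eqref{eq:double}.

List the children of $a$ as $(a,t_0),(a,t_1),\dots$ with $t_0>t_1>\cdots$, and call $\rho$ the rank of $(a,t_\rho)$. By~\eqref{eq:double}, $G(t_j)\le\Phi(a)/2$ for all $j$, and $G(t_j)\le G(t_{j-5})/2$ for $j\ge5$. Hence $G(t_j)\le2^{-j/5}\Phi(a)$. For $\rho\ge h$ we have $t_\rho+h\le t_{\rho-h}$, so
\[
\Phi(a,t_\rho)\le2^{(h-\rho)/5}\,\Phi(a).
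\]
For $\rho<h$ this inequality is trivial. Multiplying along a path from the root, we see that the ranks on the path sum to at most an integer $B=O(nL)$. A pattern is determined by its $q$ ranks. Since $n^q/q!\le e^n$, the number of patterns is at most $\binom{B+q}q\le(B+q)^q/q!\le2^{O(n)}L^q$.
\end{proof}

\section{Mixed-integer hull of a system of inequalities}\label{sec:ineq}

Chirkov's argument covers the polytope by simplices, at the cost of a factor $n!$. We avoid this by packing Macbeath regions. Their size is measured with the volume of the polar body as a density, as in Funk geometry~\cite{FVW}. We use two inequalities for convex bodies in $\R^q$. The first is $\vol(K-K)\le4^q\vol(K)$~\cite{RS}. The second is $\vol(M)\vol(M^\circ)\ge2^{-O(q)}/q!$ for $M=-M$~\cite{BM}.

\begin{lemma}[Packing]\label{lem:pack}
Let $F=\{y\in\R^q:\ell_i(y)\ge0\text{ for all }i\}$ be a simple $q$-polytope, $q\ge1$, where every $\ell_i$ is positive in the interior. For a vertex $p$, let $B(p)$ be a set of $q$ indices defining the facets through $p$. Let $Y$ be a finite set of interior points such that
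\begin{itemize}
\item for distinct $y,y'\in Y$, some ratio $\ell_i(y)/\ell_i(y')$ lies outside $[2/3,3/2]$;
\item for every $p$, the functions $\ell_i$, $i\in B(p)$, have at most $s$ patterns on $Y$.
\end{itemize}
Then $|Y|\le2^{O(q)}s\,|\verts(F)|$.
\end{lemma}
\begin{proof}
In the interior of $F$ define
\[
\omega(y)=\sum_{p\in\verts(F)}\frac{|\det(\nabla\ell_i)_{i\in B(p)}|}{\prod_{i\in B(p)}\ell_i(y)}.
\]
The facets of $K=(F-y)^\circ$ are the simplices $\conv\{-\nabla\ell_i/\ell_i(y):i\in B(p)\}$, so $\vol(K)=\omega(y)/q!$. The polar of $M_y=(F-y)\cap(y-F)$ is $\conv(K\cup-K)\subseteq K-K$. The two inequalities above give $\vol(M_y)\,\omega(y)\ge2^{-O(q)}$.

On $y+M_y/5$, each $\ell_i$ lies between $\frac45\ell_i(y)$ and $\frac65\ell_i(y)$. Hence these sets are disjoint for $y\in Y$, and the integral of $\omega$ over their union is at least $2^{-O(q)}|Y|$.

To bound the integral from above, substitute $t_i=\ln\ell_i$, $i\in B(p)$, in the term belonging to $p$. This term becomes Lebesgue measure. The image of the union is covered by $s$ cubes of side $\ln3$, one for each pattern. So the integral is at most $(\ln3)^qs\,|\verts(F)|$.
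\end{proof}

Applying the lemma to the facets of a polytope, rather than to the polytope itself, saves one factor $L$.

\begin{lemma}[Integer hull of a simple polytope]\label{lem:simple}
Every simple $n$-polytope $Q\subseteq[-R,R]^n$ satisfies $|\verts(Q_I)|\le2^{O(n)}L^{n-1}|\verts(Q)|$.
\end{lemma}
\begin{proof}
The case $n=1$ is clear, so let $n\ge2$. After a slight dilation that adds no integer point, all integer points of $Q$ are interior. Let $\ell_i\ge0$ define the facet $F_i$. On $Q$, the function $\ell_i$ is at most $n+1$ times its value at the centroid. Choose a generic point $c$ near the centroid and normalize so that $\ell_i(c)=1$. Then $\ell_i\le n+2$ on $Q$, and at each integer point of $Q$ the values of the $\ell_i$ are distinct.

For $v\in\verts(Q_I)$ let $\lambda=\ell_i(v)\in(0,1)$ be the smallest of these values. Then $v=\lambda c+(1-\lambda)y$ for a point $y$ in the relative interior of $F_i$, and
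\begin{equation}\label{eq:radial}
\ell_j(y)=\frac{\ell_j(v)-\ell_i(v)}{1-\lambda}\quad\text{for all }j.
\end{equation}
If $1-\lambda\le1/(3n+3)$, then all $\ell_j(v)$ lie in $[2/3,4/3]$. By Lemma~\ref{lem:reflect} there is at most one such vertex. For each $i$, split the other vertices into $O(\log n)$ classes, in each of which $1-\lambda$ varies by a factor of at most $4/3$.

Let $v,v'$ be in one class, with $\lambda\le\lambda'$. If $\ell_j(y)\le\frac32\ell_j(y')$ for all $j$, then
\[
\ell_j(v)=\lambda+(1-\lambda)\ell_j(y)\le\lambda'+2(1-\lambda')\ell_j(y')\le2\ell_j(v'),
\]
so $v=v'$. Thus the points $y$ of a class are distinct and satisfy the first condition of Lemma~\ref{lem:pack} in $F_i$. By~\eqref{eq:radial}, the pattern of $n-1$ functions $\ell_j-\ell_i$ at $v$ leaves at most $3^{n-1}$ possibilities for the pattern of the corresponding $\ell_j$ at $y$. Lemma~\ref{lem:patterns} therefore gives the second condition with $s=2^{O(n)}L^{n-1}$. Sum over all classes and use $\sum_i|\verts(F_i)|=n|\verts(Q)|$.
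\end{proof}

\begin{theorem}[Sharp bound for inequality descriptions]\label{thm:ineq}
Let $D=n+d$ and $m>D$. If a polytope $P\subseteq\R^D$ of range $R$ is given by $m$ real inequalities, then
\[
|\verts(P_{MI})|\le2^{O(n)}\tbinom Dn\,\xi(D,m)\,L^{n-1}.
\]
If $R$ is sufficiently large in terms of $n,d,m$, some rational polytope of this kind has $|\verts(P_{MI})|\ge2^{-O(n)}\binom Dn\xi(D,m)L^{n-1}$.
\end{theorem}
\begin{proof}
Relax the $i$th inequality by $\varepsilon^i$. For small $\varepsilon>0$ the system is nondegenerate and defines a simple $D$-polytope of range $R+1$. As $\varepsilon\to0$, its finitely many integer fibers decrease to those of $P$, so the mixed-integer hulls converge. A limit of polytopes with at most $K$ vertices has at most $K$ vertices. We may therefore assume that the system is nondegenerate.

As in~\cite[Lemma~7]{HOW}, a vertex of $P_{MI}$ is a vertex of its fiber. So it makes $d$ inequalities tight whose continuous parts are linearly independent. These define a simple $n$-face $F$ on which $\proj_x$ is injective, and the vertex projects to a vertex of $\proj_x(F)_I$. Each vertex of $P$ lies on $\binom Dn$ faces of dimension $n$. Summing Lemma~\ref{lem:simple} over the faces gives the upper bound.

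For the lower bound we use a random lattice, in the spirit of~\cite{BMat}. Fix a simple polytope $P_0$ with $m$ facets and $\xi(D,m)$ vertices, placed so that $\proj_x$ is injective on all $n$-faces. Let $t$ be large, let $Q$ be the projection of an $n$-face of $tP_0$, and let $p\in\verts(Q)$. Choose volume-preserving affine coordinates $u$, with linear part independent of $t$, in which the cone of $Q$ at $p$ is $\{u\ge0\}$. Put
\[
W=\{u:1\le u_1,\dots,u_{n-1}\le\kappa t,\ \ 0<u_1\cdots u_n\le e^{-n}/4\}.
\]
For a small $\kappa>0$ independent of $t$, these sets lie in the interior of $Q$ and are disjoint for different $p$. We have $\vol(W)=e^{-n}(\ln\kappa t)^{n-1}/4$. For $u\in W$, the simplex $S(u)=\{u'\ge0:\sum_iu_i'/u_i\le n\}$ has volume at most $1/4$.

Let $\Lambda\subseteq\R^n$ be a Haar-random lattice of determinant one, and let $\Gamma$ be a uniformly random translate of it. By Siegel's theorem~\cite{Sie}, for $n\ge2$ the expected number of nonzero points of $\Lambda$ in a set is its volume. Hence $(u+\Lambda)\cap S(u)=\{u\}$ with probability at least $3/4$. For $n=1$ this is obvious. Fix a compact set $\mathcal K$ of lattices that has probability at least $3/4$. Count the points $u\in\Gamma\cap W$ with $\Gamma\cap S(u)=\{u\}$ if $\Lambda\in\mathcal K$, and count nothing otherwise. Averaging over the translate shows that the expected count is at least $\vol(W)/2$.

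Each counted point is a vertex of $\conv(Q\cap\Gamma)$. It lifts to a vertex of $\conv(tP_0\cap(\Gamma\times\R^d))$ in the relative interior of the chosen face. Sum over the $\binom Dn\xi(D,m)$ pairs $(Q,p)$, pick $\Gamma$ attaining at least the expectation, and map it affinely to $\Z^n$. By compactness the image of $tP_0$ has range at most $\kappa't$, with $\kappa'$ independent of $t$. Take $t=R/(2\kappa')$. The counted vertices persist under a small perturbation of the inequalities, so the polytope can be made rational.
\end{proof}

\section{Mixed-integer hull of a set of points}\label{sec:vert}

We now turn to $P=\conv(V)$ and begin with a single simplex. As in~\cite{DER}, the reflection argument lets us replace exact integer programming by an approximate version. We use the result of Dadush and Kun~\cite[Theorem~3.3]{DK} that a $2$-approximate closest vector in the maximum norm, in a rational lattice of full rank in $\R^q$, can be found deterministically in time $2^{O(q)}$ times a polynomial in the input size.

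\begin{lemma}[Integer hull of a simplex]\label{lem:simplex}
For a simplex $S\subseteq[-R,R]^n$ of any dimension, $|\verts(S_I)|\le2^{O(n)}L^{n-1}$. If $S$ is rational, a list of at most $2^{O(n)}L^{n-1}$ integer points of $S$ containing $\verts(S_I)$ can be computed in time $2^{O(n)}L^{n-1}$ times a polynomial in the size of $S$.
\end{lemma}
\begin{proof}
The simplex $S$ is a face of an $n$-simplex in $[-R-1,R+1]^n$. We may work with that simplex and discard the listed points outside $S$, so assume $\dim S=n$. The first claim now follows from Lemma~\ref{lem:simple}.

For the algorithm, take $R$ to be the least admissible integer. Let $\lambda_0,\dots,\lambda_n$ be the barycentric coordinates. Choose $\delta$ so that $1/(2\delta)$ is the least common denominator of their coefficients, and set $\ell_i=\lambda_i+\delta$. The simplex $\{\ell_i\ge0\}$ has the same integer points as $S$, and $\delta\le\ell_i\le2$ at these points. Let
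\[
I_t=(\tfrac32)^t\,[1,\tfrac32],\qquad I_t'=(\tfrac32)^t\,[\tfrac34,\tfrac74],
\]
where $t$ runs over the polynomially many integers for which $I_t$ meets $[\delta,2]$. The interval $I_t'$ is $I_t$ doubled about its midpoint.

For a sequence $(t_0,\dots,t_j)$, write the conditions $\|x\|_\infty\le R$ and $\ell_i(x)\in I_{t_i}$, $i\le j$, as $\|Gx-g\|_\infty\le1$, with the first $n$ rows expressing $x/R$. Make $G$ square by appending the columns $Ke_i$, $i>n$, where $K$ exceeds $2+\|Gx-g\|_\infty$ on $[-2R,2R]^n$. A lattice vector within distance $2$ of $g$ cannot use the new columns. We call the algorithm of~\cite{DK} and \emph{accept} the sequence if it returns such a vector. An accepted sequence thus comes with a point $x\in\Z^n\cap[-2R,2R]^n$ satisfying $\ell_i(x)\in I'_{t_i}$ for $i\le j$. If the original conditions have an integer solution, the sequence is accepted.

Starting from the empty sequence, test all one-term extensions of accepted sequences, up to length $n+1$. An interval $[2^a,2^{a+1})$ meets at most four of the $I_t'$. By Lemma~\ref{lem:patterns}, at most $2^{O(n)}L^{n+1}$ sequences are accepted. This gives the running time, because $L^2$ is polynomial in the size of $S$.

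The points found at length $n+1$ lie in $S$. They include every $v\in\verts(S_I)$. Indeed, choose $t_i$ with $\ell_i(v)\in I_{t_i}$. All initial segments of this sequence are accepted, and the last point $x$ satisfies $0<\ell_i(x)\le\frac74\ell_i(v)$ for all $i$. So $x=v$ by Lemma~\ref{lem:reflect}.

It remains to shorten the list, which we do much as in~\cite{Mor}. Give each point $x$ a key, consisting of the first index $i$ that maximizes $\ell_i(x)$ and the pattern of all $\ell_j$ with $j\ne i+1$ (indices modulo $n+1$). Since $1/(n+1)\le\ell_i(x)\le2$, Lemma~\ref{lem:patterns} applied to the other $n-1$ functions shows that at most $2^{O(n)}L^{n-1}$ keys occur. For each key keep one point that minimizes $\ell_{i+1}$. By Lemma~\ref{lem:reflect} no vertex is lost.
\end{proof}

The next lemma refines the reduction to simplices in~\cite[Section~4]{HOW}.

\begin{lemma}[Relevant simplices]\label{lem:cover}
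Let $P=\conv(V)$ with $|V|\le N$. There is a family of at most $2^{O(n)}(N/n)^k$ simplices in $P$ that covers $\verts(P_{MI})$ and such that $\proj_x$ is injective on each simplex. For rational $V$ it can be computed in time $2^{O(n)}(N/n)^k\poly(N,\nu)$.
\end{lemma}
\begin{proof}
If $z\in\verts(P_{MI})$ is in the relative interior of a simplex $S\subseteq P$, then $\proj_x$ is injective on $S$. Otherwise $z$ would be the midpoint of a segment in its own fiber. We also note that $\binom Nj\le(N/n)^jn^j/j!\le e^n(N/n)^k$ for $j\le k$.

If $k=n+1$, take all subsets of $V$ whose projections are affinely independent. They have at most $n+1$ elements, and their convex hulls suffice by Carath\'eodory's theorem.

Otherwise $D=\dim P$ satisfies $D\le2n+1$ and $\lfloor D/2\rfloor\le k$, and we may assume $D\ge1$. Identify the affine hull of $P$ with $\R^D$, with the average of $V=\{v_1,v_2,\dots\}$ as the origin. For small $\varepsilon>0$ the polytope $\{c:c^\top v_i\le1+\varepsilon^i\text{ for all }i\}$ is nondegenerate. It has at most $\xi(D,N)\le2e^n(N/n)^k$ feasible bases, which lexicographic pivoting lists in polynomial time per basis~\cite{AF}.

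By linear programming duality, each $z\in P$ equals $\sum_{i\in B}\mu_iv_i$ with $\mu\ge0$ for one of these bases $B$. The basic solution $c_B$ at $\varepsilon=0$ lies in $P^\circ$, so $\sum\mu_i=c_B^\top z\le1$. Thus the simplices $\conv(\{0\}\cup\{v_i:i\in B\})$ cover $P$. Each has at most $2^{2n+2}$ faces, and we keep those on which $\proj_x$ is injective.
\end{proof}

\begin{theorem}[Upper bound for vertex descriptions]\label{thm:main}
Let $V\subseteq\R^{n+d}$ with $|V|\le N$, and let $P=\conv(V)$ have range $R$. Then
\[
|\verts(P_{MI})|\le2^{O(n)}\beta=2^{O(n)}(N/n)^k\log^{n-1}(2nR).
\]
If $V$ is rational, a list of at most $2^{O(n)}\beta$ points of $P\cap(\Z^n\times\R^d)$ containing $\verts(P_{MI})$ can be computed deterministically in time $2^{O(n)}\beta\poly(N,\nu)$. The set $\verts(P_{MI})$ itself can be computed in time $2^{O(n)}\beta^2\poly(N,\nu)$.
\end{theorem}
\begin{proof}
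Let $S$ be a simplex from Lemma~\ref{lem:cover}. The projection is an affine bijection from $S_{MI}$ to $\proj_x(S)_I$, and a vertex of $P_{MI}$ in $S$ is a vertex of $S_{MI}$. Apply Lemma~\ref{lem:simplex} to each $\proj_x(S)$ and lift the result. To decide whether a listed point is a vertex, test whether it can be strictly separated from the others. With the ellipsoid method this takes $\poly(N,\nu)$ passes through the list.
\end{proof}

\section{Mixed-integer hulls with many vertices}\label{sec:lower}

The lower bound comes from averaging over knapsack problems, an idea due to Veselov (see~\cite{Zol}). With one common denominator, our argument would need coefficients of about $nL$ bits, and we would lose a factor $n^{n-1}$ in terms of $\nu$. We instead use coefficients of $O(L)$ bits whose distributions have small Fourier coefficients. They are obtained from random primes, as in~\cite{AIKPS}.

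Write $\mathrm e(t)=e^{2\pi it}$. The Erd\H{o}s--Tur\'an inequality~\cite[Chapter~1]{Mon} states that for a random variable $X$ in $\R/\Z$, an interval $I$ and an integer $K\ge1$,
\[
\big|\Pr(X\in I)-|I|\big|=O\Big(\frac1K+\sum_{j=1}^K\frac{|\E\,\mathrm e(jX)|}j\Big).
\]

Let $A$ be a large absolute constant, let $n\ge2$ and $r=n-1$, and let $U\ge A^2n$ be an integer. Put $H=U^{12}$ and $\varepsilon=U^{-10}$. Given reals $\theta_0,\dots,\theta_r$, let $s(u)$ be the fractional part of $\theta_0+\sum_{i=1}^r\theta_iu_i$. For $u\in\Z^r\cap[\sqrt U,U]^r$ define
\[
\sigma(u)=\frac1{A^nu_1\cdots u_r},\qquad
\mathcal D(u)=\Big\{u'\in\Z^r_{\ge0}:\sum_{i=1}^r\frac{u_i'}{u_i}\le n\Big\}.
\]
Call $u$ \emph{good} if $0<s(u)\le\sigma(u)$ and $s(u')>n\sigma(u)$ for all $u'\in\mathcal D(u)\setminus\{u\}$.

\begin{lemma}[Random knapsacks]\label{lem:good}
Let $1\le T\le U^{1/4}$, and let $\theta_0,\dots,\theta_r$ be independent random variables such that
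\begin{itemize}
\item $|\E\,\mathrm e(w\theta_i)|\le\varepsilon$ for all $i<r$ and all integers $w$ with $0<|w|\le U^{4r}$;
\item $\theta_r$ is uniform on an arithmetic progression with $H$ terms and difference $1/(TH)$.
\end{itemize}
Then the expected number of good points is at least $2^{-O(n)}(\log U)^{n-1}$.
\end{lemma}
\begin{proof}
Since $\sum_u\sigma(u)\ge A^{-n}(\frac13\ln U)^r$, it suffices to show that each $u$ is good with probability at least $\sigma(u)/4$. Fix $u$ and write $\sigma=\sigma(u)$ and $\tau=n\sigma$. Then $\sigma\ge U^{-2r}$ and $\tau\le1/4$. Conditionally on $\theta_r$, the Erd\H{o}s--Tur\'an inequality for $s(u)$ with $K=U^{3r}$ has error $O(U^{-3r}+U^{3r}\varepsilon^r)\le\sigma/2$. Thus
\begin{equation}\label{eq:first}
\sigma/2\le\Pr\big(0<s(u)\le\sigma\mid\theta_r\big)\le2\sigma.
\end{equation}
We bound the probability that this event occurs and $s(u')\le\tau$ for some other $u'\in\mathcal D(u)$. There are two kinds of $u'$.

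\emph{Points that differ from $u$ only in the last coordinate.}
For such a point, $z\theta_r$ is within $\tau$ of an integer for some integer $z$ with $1\le z\le Z:=nu_r$. The variable $z\theta_r$ is uniform on $H$ points of spacing $z/(TH)$. These meet the $\tau$-neighborhoods of at most $z/T+2$ integers. Since $T^2\le Z\le U^2$ and $\sum_{z\le Z}1/z\le2\sqrt Z$, such a $z$ exists with probability at most
\[
\sum_{z=1}^Z\Big(\frac zT+2\Big)\Big(\frac{2\tau T}z+\frac1H\Big)
\le10\tau Z+\frac{3Z^2}H\le\frac{10n^2}{A^n}+\frac3{U^8}\le\frac1{16}.
\]
By~\eqref{eq:first}, this case has probability at most $\sigma/8$.

\emph{The remaining points.}
Set $u_0=u_0'=1$ and $K=\lfloor1/(2\tau)\rfloor$. The nonnegative function $\frac{\pi^2}4\big|\frac1K\sum_{j=0}^{K-1}\mathrm e(jt)\big|^2$ is at least $1$ on $[0,\tau]$, and its Fourier coefficients lie in $[0,10\tau]$. By independence,
\[
\Pr\big(s(u)\le\tau,\ s(u')\le\tau\big)\le100\tau^2\sum_{|j|,|l|<K}\varepsilon^{\omega(j,l,u')},
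\]
where $\omega(j,l,u')$ counts the indices $0\le i<r$ with $ju_i+lu_i'\ne0$. All these integers are at most $U^{4r}$ in absolute value. We now sum $\varepsilon^\omega$ over all triples $(j,l,u')$, using that each $u_i'$ takes at most $U^2$ values.

The triples with $j=l=0$ contribute at most $|\mathcal D(u)|$. The cubes $u'+[0,1)^r$ lie in the simplex $\{y\ge0:\sum y_i/u_i\le2n\}$, so $|\mathcal D(u)|\le e^{2n}u_1\cdots u_r$.

The triples with $\omega=r$ contribute at most $\tau^{-2}U^{2r}\varepsilon^r\le1$.

In every other triple, $l\ne0$ and $j=-lu_i'/u_i$ for some $i<r$. So at most $rU^2/\tau\le U^3/\tau$ pairs $(j,l)$ occur. Moreover $\omega\ge1$: if $\omega=0$, the index $0$ gives $j=-l$, and then $u_i'=u_i$ for all $i<r$, which is the first case. For fixed $(j,l)$, each equation $ju_i+lu_i'=0$ determines $u_i'$. Hence the sum over $u'$ is at most $U^2((1+U^2\varepsilon)^r-1)\le U^{-5}$.

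Altogether, the second case has probability at most
\[
100\tau^2\Big(e^{2n}u_1\cdots u_r+1+\frac1{U^2\tau}\Big)
\le\Big(200n^2\Big(\frac{e^2}A\Big)^n+\frac{100n}{U^2}\Big)\sigma\le\frac\sigma8.
\]
So $u$ is good with probability at least $\sigma/2-\sigma/8-\sigma/8$.
\end{proof}

We next build one polytope that contains about $(N/n)^k$ such knapsacks.

\begin{theorem}[Lower bound for vertex descriptions]\label{thm:lower}
There is an absolute constant $C$ such that for all $n\ge1$, $d\ge0$, $N\ge n+1$ and $R\ge N^C$, some set $V\subseteq\Q^{n+d}$ with $|V|\le N$ satisfies
\[
|\verts(\conv(V)_{MI})|\ge2^{-O(n)}\beta.
\]
Each point of $V$ has at most three nonzero coordinates, with numerators and denominators at most $R$ in absolute value.
\end{theorem}
\begin{proof}
Unused coordinates are set to zero. First let $n=1$. The case $d=0$ is trivial. For $d\in\{1,2\}$ take the points $(j,j^2)$, $1\le j\le N$. For $d\ge3$ take $(-\frac12,j,0,j^2)$ and $(\frac12,0,j,j^2)$, $1\le j\le N/2$. The mixed-integer hull then has the $\lfloor N/2\rfloor^2$ vertices $\frac12(0,i,j,i^2+j^2)$. From now on let $n\ge2$.

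\emph{Blocks.}
Suppose $N\ge4n$ and put $h=\lfloor N/(4n)\rfloor$. We group coordinates into blocks. Pair each of the first $\min\{n,d\}$ integer coordinates with a continuous one to form a \emph{mixed} block, in which the integer coordinate comes first. If $d\ge n+2$, form one \emph{continuous} block from two further continuous coordinates. If $d<n$, group the remaining integer coordinates into \emph{integer} blocks $\{n-1,n\},\{n-3,n-2\},\dots$ and at most one singleton. Exactly $k$ blocks have dimension two.

If $N<4n$, put $h=1$ and use only $n$ integer singletons. This suffices because then $(N/n)^k\le4^{n+1}$. In both cases set $U=\lfloor R^{1/70}\rfloor$. For large $C$ we have $U\ge A^2n$, $U^{1/4}\ge16h^2$ and $L=O(\log U)$.

\emph{The polytope.}
A block of dimension two has the generators $g_j=(1,j)$, $0\le j<2h$. A singleton has the generator $g_0=1$. Generators are zero outside their block. In a mixed block or a singleton, every generator is labeled with the index of the integer coordinate. In an integer block $\{i,i+1\}$, the label of $g_j$ is $i$ for even $j$ and $i+1$ for odd $j$.

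Choose $\alpha_0,\dots,\alpha_{n-1}$ independently. For $i\le n-2$ let $\alpha_i=a/p$, where $p$ is uniform among the first $H$ primes and, given $p$, the integer $a$ is uniform in $[0,Hp)$. Let $\alpha_{n-1}$ be uniform on $\{0,1/H,\dots,(H-1)/H\}$. Define weights
\[
\gamma(g_j)=\begin{cases}
4H(j+1)^2+\alpha_i&\text{if the label is }i\le n-2,\\
4(j+1)^2+\alpha_{n-1}&\text{if the label is }n-1,\\
4(j+1)^2&\text{if the label is $n$ or the block is continuous.}
\end{cases}
\]
In each block, the first and second differences of the weights are at least $1$. With $M=U^{16}+\alpha_0$, let
\[
V=\{0\}\cup\{Mg/\gamma(g):g\text{ a generator}\},\qquad P=\conv(V).
\]
Then $|V|\le2+2hk\le N$ if $N\ge4n$, and $|V|=n+1$ otherwise. All weights are at most $U^{13}$ and all primes used are at most $H^2$. So the numerators and denominators in $V$ are at most $U^{70}\le R$.

\emph{The knapsacks.}
A \emph{selection} $J$ consists of two generators $g_j,g_{j+1}$ with $j$ even from each block of dimension two, together with the generators of the singletons. There are at least $2^{-O(n)}(N/n)^k$ selections. Fix one. It is a basis of the span of $P$.

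Let $\gamma_J$ be the linear function that equals $\gamma$ on $J$. Let $\eta(z)$ be the sum of the absolute values of the negative coefficients of $z$ in the basis $J$. Since $g_t=(j+1-t)g_j+(t-j)g_{j+1}$, the bound on second differences gives $\gamma(g)-\gamma_J(g)\ge\eta(g)$ for every generator $g$. As $\eta$ is sublinear,
\begin{equation}\label{eq:gap}
M-\gamma_J(z)\ge\eta(z)\quad\text{for all }z\in P.
\end{equation}

Let $u_i(z)$ be the sum of the coefficients of $z$ at the elements of $J$ with label $i$. The vector $(u_1,\dots,u_n)$ is a unimodular image of $\proj_x(z)$. Let $\gamma_i$ be the smallest weight of an element of $J$ with label $i$, and set
\[
T=\gamma_n,\qquad\theta_0=M/T,\qquad\theta_i=-\gamma_i/T\quad(1\le i\le r).
\]
Here $T\le16h^2$ is an integer that does not depend on the random choices.

These variables satisfy the hypotheses of Lemma~\ref{lem:good}. This is clear for $\theta_r$. Let $i<r$ and $0<|w|\le U^{4r}$. The prime $p$ in $\alpha_i$ divides $w$ with probability at most $4r\log U/H$. If it does not, $w/(pT)$ has distance at least $1/(pT)$ from $\Z$. Summing a geometric series then bounds the conditional expectation of $\mathrm e(w\theta_i)$ by $T/(2H)$ in absolute value. The two terms add up to at most $U^2/H=\varepsilon$.

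\emph{Good points give vertices.}
Let $\hat u$ be good and $\sigma=\sigma(\hat u)$, so that $T\sigma\le A^{-n}$. Extend $\hat u$ by $\hat u_n=\lfloor\theta_0+\sum_{i\le r}\theta_i\hat u_i\rfloor$, which is at least $1$ by the choice of $M$. Define
\[
S(u)=\frac{M-\sum_{i=1}^n\gamma_iu_i}T,\qquad
\psi(u)=\frac{S(u)}\sigma+\sum_{i=1}^r\frac{u_i}{\hat u_i}.
\]
Then $0<S(\hat u)\le\sigma$ and $\psi(\hat u)\le n$. We claim that
\begin{equation}\label{eq:unique}
\hat u\text{ is the unique minimizer of $\psi$ on }\{u\in\Z^n_{\ge0}:S(u)\ge0\}.
\end{equation}
Suppose $u$ is in this set and $\psi(u)\le n$. Then $(u_1,\dots,u_r)\in\mathcal D(\hat u)$ and $s(u_1,\dots,u_r)=S(u)\le n\sigma<1$. Goodness gives $u_i=\hat u_i$ for $i\le r$, and $0\le S(u)<1$ gives $u_n=\hat u_n$.

Suppose first that there is no mixed block, so that $TS(u(z))=M-\gamma_J(z)$. The point with coordinates $\hat u$ lies in $P$. If an integer point $z\in P$ has some $u_i(z)<0$, then $\eta(z)\ge1$, and~\eqref{eq:gap} gives
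\[
\psi(u(z))\ge\Big(\frac1{T\sigma}-1\Big)\eta(z)>n.
\]
Together with~\eqref{eq:unique}, this shows that the point with coordinates $\hat u$ is a vertex of $P_{MI}$.

Now suppose there is a mixed block. By~\eqref{eq:gap}, the set
\[
F=\Big\{\sum_{g\in J}\mu_gg:\mu\ge0,\ \sum_{g\in J}\mu_g\gamma(g)=M\Big\}
\]
is a face of $P$. Call $\mu_g$ \emph{free} if $g$ is the second selected generator of a mixed block or belongs to the continuous block. On $F$ we have $u\ge0$, and $TS(u)$ is a linear combination of the free coefficients with all factors at least $1$. The fiber of $F$ over $\hat u$ is the simplex of nonnegative free coefficients for which this combination equals $TS(\hat u)\in(0,1]$. The other coefficients are then determined, and they are nonnegative because all $\hat u_i\ge1$. By~\eqref{eq:unique}, this simplex is a face of $F_{MI}$ and hence of $P_{MI}$. Choose one of its vertices, taking one that is nonzero in the continuous block if that block exists.

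\emph{Counting.}
In every block, the vertex just constructed is a nonzero vector in the cone of the selected generators. The cones for different even $j$ meet only at the origin. So the vertex determines $J$, and then also $\hat u$. By Lemma~\ref{lem:good} and linearity of expectation,
\[
\E\,|\verts(P_{MI})|\ge2^{-O(n)}(N/n)^k(\log U)^{n-1}\ge2^{-O(n)}\beta.\qedhere
\]
\end{proof}

\begin{corollary}[Sharp bound in the encoding size]\label{cor:nu}
If $P$ is the convex hull of at most $N$ rational points of encoding size at most $\nu$, then $|\verts(P_{MI})|\le2^{O(n)}(N/n)^k\nu^{n-1}$. There is an absolute constant $C'$ such that for $\nu\ge C'(n+d+\log N)$, some such $P$ has $|\verts(P_{MI})|\ge2^{-O(n)}(N/n)^k\nu^{n-1}$.
\end{corollary}
\begin{proof}
For the upper bound, take $R=2^\nu$ in Theorem~\ref{thm:main} and use $n\le\nu$. The points in Theorem~\ref{thm:lower} have encoding size $O(n+d+\log R)$. So for the lower bound we can take $\log R$ to be a small constant multiple of $\nu$.
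\end{proof}

Up to the constant, the condition on $\nu$ is needed for $N$ distinct points of that size to exist in $\Q^{n+d}$.

\begin{proof}[Proof of Theorem~\ref{thm:concave}]
A concave function attains its minimum over $P_{MI}$ at a vertex, so it suffices to evaluate $f$ on the list from Theorem~\ref{thm:main}.

For the converse, take $P$ from Theorem~\ref{thm:lower} and let $z_1,\dots,z_K$ be the vertices of $P_{MI}$. Choose $c_j$ with $\|c_j\|_2\le1/2$ such that $z_j$ is the unique minimizer of $c_j^\top z$ on $P_{MI}$. For $\delta>0$ consider the concave functions
\[
f_0(z)=-\operatorname{dist}(z,P_{MI}),\qquad f_j(z)=\min\{f_0(z),\,c_j^\top(z-z_j)-\delta\}.
\]
The unique minimizer of $f_j$ on $P_{MI}$ is $z_j$. The function $c_j^\top(z-z_j)+\operatorname{dist}(z,P_{MI})$ is nonnegative, vanishes only at $z_j$, and tends to infinity with $\|z\|$. Hence for small $\delta$ the sets $\{f_j\ne f_0\}$ are pairwise disjoint. After any $K-2$ evaluations answered according to $f_0$, at least two of the $f_j$ are consistent with all the answers, and they have different minimizers.
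\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AIKPS} M.~Ajtai, H.~Iwaniec, J.~Koml\'os, J.~Pintz, and E.~Szemer\'edi. Construction of a thin set with small Fourier coefficients. \emph{Bull. London Math. Soc.} 22, 1990.
\bibitem{AF} D.~Avis and K.~Fukuda. A pivoting algorithm for convex hulls and vertex enumeration of arrangements and polyhedra. \emph{Discrete Comput. Geom.} 8, 1992.
\bibitem{BHL} I.~B\'ar\'any, R.~Howe, and L.~Lov\'asz. On integer points in polyhedra: a lower bound. \emph{Combinatorica} 12, 1992.
\bibitem{BMat} I.~B\'ar\'any and J.~Matou\v{s}ek. The randomized integer convex hull. \emph{Discrete Comput. Geom.} 33, 2005.
\bibitem{BM} J.~Bourgain and V.~D. Milman. New volume ratio properties for convex symmetric bodies in $\R^n$. \emph{Invent. Math.} 88, 1987.
\bibitem{Chi} A.~Yu. Chirkov. A lower bound for the number of vertices of the convex hull of integer and mixed-integer points of a polyhedron. \emph{Diskretn. Anal. Issled. Oper.} 3(2), 1996. In Russian; the bound is quoted from~\cite{Zol}.
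\bibitem{CHKM} W.~Cook, M.~Hartmann, R.~Kannan, and C.~McDiarmid. On integer points in polyhedra. \emph{Combinatorica} 12, 1992.
\bibitem{DER} D.~Dadush, F.~Eisenbrand, and T.~Rothvoss. From approximate to exact integer programming. arXiv:2211.03859.
\bibitem{DK} D.~Dadush and G.~Kun. Lattice sparsification and the approximate closest vector problem. arXiv:1212.6781.
\bibitem{FVW} D.~Faifman, C.~Vernicos, and C.~Walsh. Volume growth of Funk geometry and the flags of polytopes. Preprint, 2023.
\bibitem{GMS} D.~V. Gribanov, D.~S. Malyshev, and I.~A. Shumilov. On a simple connection between $\Delta$-modular ILP and LP, and a new bound on the number of integer vertices. \emph{Oper. Res. Forum} 5, 2024.
\bibitem{HL} A.~C. Hayes and D.~G. Larman. The vertices of the knapsack polytope. \emph{Discrete Appl. Math.} 6, 1983.
\bibitem{HOW} R.~Hildebrand, T.~Oertel, and R.~Weismantel. Note on the complexity of the mixed-integer hull of a polyhedron. arXiv:1412.2520.
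\bibitem{McM} P.~McMullen. The maximum numbers of faces of a convex polytope. \emph{Mathematika} 17, 1970.
\bibitem{Mon} H.~L. Montgomery. \emph{Ten Lectures on the Interface between Analytic Number Theory and Harmonic Analysis}. AMS, 1994.
\bibitem{Mor} D.~A. Morgan. Upper and lower bound results on the convex hull of integer points in polyhedra. \emph{Mathematika} 38, 1991.
\bibitem{Rad} T.~Radzik. Fractional combinatorial optimization. In \emph{Handbook of Combinatorial Optimization}. Kluwer, 1998.
\bibitem{RS} C.~A. Rogers and G.~C. Shephard. The difference body of a convex body. \emph{Arch. Math.} 8, 1957.
\bibitem{She} V.~N. Shevchenko. On the number of extreme points in integer programming. \emph{Kibernetika}, no.~2, 1981. In Russian.
\bibitem{Sie} C.~L. Siegel. A mean value theorem in geometry of numbers. \emph{Ann. of Math.} 46, 1945.
\bibitem{VC} S.~I. Veselov and A.~Yu. Chirkov. On the vertices of implicitly defined integer polyhedra, parts 1 and 2. \emph{Vestnik of Lobachevsky University of Nizhni Novgorod}, nos.~1 and 2, 2008. In Russian.
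\bibitem{Zol} N.~Yu. Zolotykh. On the number of vertices in integer linear programming problems. arXiv:math/0611356.
\end{thebibliography}

\end{document}
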